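# Computing a Most Probable Delay Constrained Path: A Simpler Approximation Scheme When the Bound Can Be Met on Average

Claude

*Autonomous unpublished manuscript*

**Abstract**—Consider a directed network with $n$ nodes and $m$ links whose delays are independent, with positive means and variances. A most probable delay constrained path maximizes, under the normal model, the probability of meeting a given delay bound. For the case where some path has a delay mean within the bound, Xiao, Thulasiraman, Fang, Yang and Xue proved that a $(1-\epsilon)$-approximation can be found in $O(m^2n\log n/\epsilon)$ time, whatever the magnitudes of the weights. We give a simpler proof of this theorem, with the same guarantees and a smaller running time. Our algorithm consists of $O(m\log n/\sqrt{\epsilon})$ ordinary shortest path computations, and uses neither rounding of weights nor a dynamic programming table. Its analysis rests on two lemmas of a few lines each.

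**Index Terms**—Delay constrained path selection, stochastic shortest paths, strongly polynomial approximation schemes.

## 1 Introduction

When link delays are uncertain, a natural way to route a connection is to choose the path most likely to meet its delay bound $\mathbb D$. Guerin and Orda [4] studied this *most probable delay constrained path problem* (MPDCP) in the setting of QoS routing. Korkmaz and Krunz [7] modeled the delay of a path $p$ as a normal variable with mean $\mu(p)$ and variance $\sigma^2(p)$. The task is then to maximize $(\mathbb D-\mu(p))/\sigma(p)$. An instance belongs to *Case-1* if some source-to-destination path has $\mu(p)\le\mathbb D$, and to *Case-2* otherwise.

In [11], Nikolova *et al.* solved Case-1 exactly in $n^{O(\log n)}$ time. In [10], Nikolova gave a fully polynomial time approximation scheme (FPTAS) for Case-1 whose number of steps depends on the size of the weights. In [12], Xiao *et al.* removed this dependence. Their main theorem [12, Theorem 4.4] states that in Case-1, for $0<\epsilon<1$, a path attaining at least $1/(1+\epsilon/2)$ times the optimal objective value can be computed in $O(m^2n\log n/\epsilon)$ time. Theirs is the only earlier proof of this weight-independent bound that we know.

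In this paper, we present *a short proof of this theorem*, and lower the running time to $O(m(m+n\log n)\log n/\sqrt\epsilon)$. The proof has two steps.

1. There is an ideal multiplier such that, for every $\lambda$ slightly below it, a shortest path under the weights $\mu(e)+\lambda\sigma^2(e)$ is nearly optimal. This is one application of the arithmetic–geometric mean (AM–GM) inequality.
2. Once the largest link variance on an optimal path is guessed, one shortest path computation determines the ideal multiplier to within a factor of $n$.

The algorithm tries each guess, and a geometric sequence of multipliers in the resulting range.

We next compare this argument with earlier ones. The proof in [12] covers the possible variances of the optimal path by a system of intervals. For each interval it rounds the link variances, fills a table indexed by nodes and rounded variances, and bounds the rounding error accumulated along a path. Our proof needs none of these steps, and the only algorithmic fact it uses is that shortest paths can be computed.

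Several ingredients are known. The weights $\mu+\lambda\sigma^2$ go back at least to Ishii *et al.* [5], and were used for this problem in [7], [10], [11]. Approximating a nonlinear objective through a grid of linear ones appears in Katoh and Ibaraki [6], Nikolova [10], and Goyal and Ravi [3]. The work closest to our first step is that of Lim *et al.* [8], who use a geometric sequence of multipliers to answer approximate queries for this objective. We claim no novelty for such a sequence or for its ratio $1+\Theta(\sqrt\epsilon)$. Deleting the links above a threshold to obtain a factor-$n$ estimate is a device used by Lorenz and Raz [9]. Xiao *et al.* [12] also estimate a path's variance by its largest link variance, and they compute our threshold paths in their treatment of Case-2.

Our contribution is the observation that a threshold path brackets *the multiplier itself* (Lemma 4.2). Together with the direct calculation in Lemma 4.1, this makes the number of multipliers independent of the weights and gives the whole theorem.

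Section 2 fixes the notation. Section 3 records a short version of the NP-hardness proof of [12]. Section 4 proves the main theorem and depends only on Section 2. Section 5 explains why we do not reprove the Case-2 guarantee of [12], and Section 6 concludes.

## 2 Problem Definitions

Let $G(V,E)$ be a directed graph with $n$ nodes and $m$ links, a source $s$, and a destination $t\ne s$. We discard isolated nodes, so $n\le 2m$. Each link $e$ has a delay mean $\mu(e)>0$ and a delay variance $\sigma^2(e)>0$. A *path* always means a simple $s$–$t$ path. For a path $p$ and a delay bound $\mathbb D>0$, put

$$\mu(p)\triangleq\sum_{e\in p}\mu(e),\qquad \sigma^2(p)\triangleq\sum_{e\in p}\sigma^2(e),\qquad \chi(p)\triangleq\frac{\mathbb D-\mu(p)}{\sigma(p)},\tag{2.1}$$

where $\sigma(p)=\sqrt{\sigma^2(p)}$. In the normal model of [7], [12], the probability that $p$ meets the bound is $\pi(p)\triangleq\Phi(\chi(p))$, where $\Phi$ is the standard normal distribution function.

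**Definition 2.1 (MPDCP):** Given $G,\mu,\sigma^2,s,t$ and $\mathbb D$, find a path maximizing $\chi$. The restriction to Case-1, where some path has $\mu(p)\le\mathbb D$, is denoted by MPDCP1. □

We define the *multiplier* of a path $p$ by

$$r(p)\triangleq\frac{\mathbb D-\mu(p)}{2\sigma^2(p)}=\frac{\chi(p)}{2\sigma(p)}.\tag{2.2}$$

It is the marginal rate at which mean can be traded for variance at $p$ without changing $\chi$.

As in [12], running times count arithmetic operations and comparisons. A shortest path under positive link weights is simple, and can be found in $O(m+n\log n)$ time [1]. Logarithms are to base 2.

## 3 Computational Complexity

The following reduction uses the idea of [12, Theorem 3.1], with weights chosen to shorten the calculation. It produces Case-2 instances and says nothing about the hardness of Case-1.

**Theorem 3.1 ([12]):** MPDCP is NP-hard. □

PROOF. It is NP-complete to decide whether a directed graph on $N$ nodes has a Hamiltonian path from a given node $s$ to another given node $u$ [2]. We may assume that $u$ is reachable from $s$. Add a node $t$ and a link $(u,t)$ of mean $N+2$. Set all other means, all variances, and $\mathbb D$ to 1. By AM–GM, a path $p$ with $h$ links has

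$$\chi(p)=-\frac{N+h}{\sqrt h}\le-2\sqrt N,$$

with equality exactly when $h=N$. Hence an optimal path has $N$ links if and only if the Hamiltonian path exists. ■

## 4 Case-1: A Fully Polynomial Time Approximation Scheme

Fix an instance of MPDCP1. Among its optimal paths, let $p^{opt}$ be one of least variance, and write $r^*\triangleq r(p^{opt})$. Since we are in Case-1, the numbers $\chi(p^{opt})$, $\mathbb D-\mu(p^{opt})$ and $r^*$ are nonnegative.

### 4.1 Approximating MPDCP1 when a Good Multiplier Is Known

We first show that a relative error $x$ in the multiplier costs only $O(x^2)$ in the objective.

**Lemma 4.1:** Let $\lambda=(1-x)r^*$ with $0\le x\le1$, and let $p$ be a shortest path under the link weights $\mu(e)+\lambda\sigma^2(e)$. Then $\chi(p)\ge\sqrt{1-x^2}\,\chi(p^{opt})$. □

PROOF. Using in turn the minimality of $p$, the identity $\mathbb D-\mu(p^{opt})=2r^*\sigma^2(p^{opt})$, and AM–GM, we obtain

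$$\begin{aligned}
\mathbb D-\mu(p)&\ge \mathbb D-\mu(p^{opt})-\lambda\sigma^2(p^{opt})+\lambda\sigma^2(p)\\
&=r^*\left[(1+x)\,\sigma^2(p^{opt})+(1-x)\,\sigma^2(p)\right]\\
&\ge 2r^*\sqrt{1-x^2}\;\sigma(p^{opt})\,\sigma(p).
\end{aligned}$$

Divide by $\sigma(p)$ and note that $2r^*\sigma(p^{opt})=\chi(p^{opt})$. ■

### 4.2 A Small Set of Paths that Locates the Multiplier

For a link $f$, let the *threshold path* $q_f$ be any path of minimum mean among those whose links all have variance at most $\sigma^2(f)$, if there is such a path.

**Lemma 4.2:** Let $f$ be a link of largest variance on $p^{opt}$. Then $q=q_f$ exists, and $0\le r(q)\le r^*\le n\,r(q)$. □

PROOF. The path $p^{opt}$ is a candidate for $q$. So $q$ exists, and

$$\mathbb D-\mu(q)\ge\mathbb D-\mu(p^{opt})\ge0,\qquad \sigma^2(q)\le n\,\sigma^2(f)\le n\,\sigma^2(p^{opt}).\tag{4.1}$$

These inequalities give $r(q)\ge r^*/n\ge0$. Moreover $\sigma(q)\ge\sigma(p^{opt})$, since otherwise (4.1) would make $q$ an optimal path of smaller variance than $p^{opt}$. As $0\le\chi(q)\le\chi(p^{opt})$, the second expression in (2.2) now gives $r(q)\le r^*$. ■

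### 4.3 The Approximation Scheme

Algorithm 1 scans the range supplied by Lemma 4.2 for every choice of $f$.

---

**Algorithm 1** Scan-MPDCP1$(G,\mu,\sigma^2,s,t,\mathbb D,\epsilon)$

**Input:** An instance of MPDCP1 and a precision $\epsilon\in(0,1)$.
**Output:** A path $p^{apx}$.

1. $k:=\lceil1/\sqrt\epsilon\,\rceil$; $\rho:=1+1/k$.
2. **for** each link $f$ such that $q_f$ exists and $r(q_f)\ge0$ **do**
3. &emsp;**for** each $c\in\{1,\rho,\rho^2,\ldots\}$ with $c\le n$ **do**
4. &emsp;&emsp;compute a shortest path in $G$ under the weights $\mu(e)+c\,r(q_f)\,\sigma^2(e)$.
5. **return** a path $p^{apx}$ of largest $\chi$ among those computed in Line 4.

---

**Theorem 4.1:** For every instance of MPDCP1 and every $\epsilon\in(0,1)$, Algorithm 1 runs in time

$$O\!\left(\frac{m(m+n\log n)\log n}{\sqrt\epsilon}\right)\subseteq O\!\left(\frac{m^2n\log n}{\epsilon}\right).\tag{4.2}$$

With $\gamma\triangleq1/\sqrt{1+\epsilon}\ge1/(1+\epsilon/2)\ge1-\epsilon/2$, its output satisfies

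$$\chi(p^{apx})\ge\gamma\,\chi(p^{opt})\qquad\text{and}\qquad\pi(p^{apx})\ge\gamma\,\pi(p^{opt}).\tag{4.3}$$

□

PROOF. Since $\rho^k\ge2$, Line 3 takes at most $1+k\log n$ values. Counting the paths $q_f$, the algorithm solves at most $m(2+k\log n)$ shortest path problems, all with positive weights. This gives (4.2).

By Lemma 4.2, Line 2 considers a link $f$ for which $r^*=a\,r(q_f)$ with $1\le a\le n$ (take $a=1$ if $r^*=0$). Let $c$ be the largest power of $\rho$ not exceeding $a$. Line 4 uses the multiplier $c\,r(q_f)=(1-x)r^*$, where $x=1-c/a$ satisfies $0\le x<1-1/\rho=1/(k+1)$. Hence

$$1-x^2\ge1-\frac1{k^2+1}=\frac1{1+1/k^2}\ge\gamma^2,$$

and Lemma 4.1 gives the first inequality in (4.3).

Finally, $\Phi$ is increasing, positive, and concave on $[0,\infty)$. With $z=\chi(p^{opt})\ge0$, we get

$$\pi(p^{apx})\ge\Phi(\gamma z)\ge\gamma\,\Phi(z)+(1-\gamma)\,\Phi(0)\ge\gamma\,\pi(p^{opt}).\qquad■$$

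Theorem 4.1 contains both Theorem 4.4 and Remark 4.2 of [12].

**Remark 4.1:** The algorithm needs no square roots: $k$ is the least positive integer with $k^2\epsilon\ge1$, and paths can be compared by $\chi|\chi|$. Each $c$ equals $(1+1/k)^i$ with $i\le k\log n$. So on rational input, all intermediate numbers have length polynomial in the input length and $1/\epsilon$. □

## 5 Case-2: A Limitation of Threshold Paths

For Case-2, Algorithm 3 of [12] returns one of the paths $q_f$. Theorem 5.1 of [12] asserts that the returned path has objective value at least $\sqrt h$ times the (negative) optimum, where $h$ is the hop count of an optimal path. This assertion does not hold as stated.

Take three nodes $s,v,t$ and $\mathbb D=1$. Give each of the links $(s,t)$, $(s,v)$, $(v,t)$ mean 2, and give them variances 1, 50 and 50, respectively. Both paths have mean greater than $\mathbb D$. Every $q_f$ is the direct link, for which $\chi=-1$. The optimal path has two hops and $\chi=-3/10$, and $-1<-3\sqrt2/10$. This example does not affect the hardness result or the Case-1 theorem of [12].

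## 6 Conclusions

We have given a short proof that MPDCP has a strongly polynomial FPTAS when some path has a delay mean within the delay bound. One of $m$ threshold paths locates the multiplier of an optimal path to within a factor of $n$, and AM–GM shows that a relative accuracy of $\sqrt\epsilon$ in this multiplier suffices. The resulting scheme uses $O(m\log n/\sqrt\epsilon)$ shortest path computations.

## References

[1] M.L. Fredman and R.E. Tarjan; Fibonacci heaps and their uses in improved network optimization algorithms; *Journal of the ACM*; Vol. 34(1987), pp. 596–615.

[2] M.R. Garey and D.S. Johnson; *Computers and Intractability: A Guide to the Theory of NP-Completeness*; W.H. Freeman, 1979.

[3] V. Goyal and R. Ravi; An FPTAS for minimizing a class of low-rank quasi-concave functions over a convex set; *Operations Research Letters*; Vol. 41(2013), pp. 191–196.

[4] R.A. Guerin and A. Orda; QoS routing in networks with inaccurate information: theory and algorithms; *IEEE/ACM Transactions on Networking*; Vol. 7(1999), pp. 350–364.

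[5] H. Ishii, S. Shiode, T. Nishida and Y. Namasuya; Stochastic spanning tree problem; *Discrete Applied Mathematics*; Vol. 3(1981), pp. 263–273.

[6] N. Katoh and T. Ibaraki; A parametric characterization and an ε-approximation scheme for the minimization of a quasiconcave program; *Discrete Applied Mathematics*; Vol. 17(1987), pp. 39–66.

[7] T. Korkmaz and M. Krunz; Bandwidth-delay constrained path selection under inaccurate state information; *IEEE/ACM Transactions on Networking*; Vol. 11(2003), pp. 384–398.

[8] S. Lim, C. Sommer, E. Nikolova and D. Rus; Practical route planning under delay uncertainty: stochastic shortest path queries; *Proceedings of Robotics: Science and Systems VIII*, 2012.

[9] D. Lorenz and D. Raz; A simple efficient approximation scheme for the restricted shortest path problem; *Operations Research Letters*; Vol. 28(2001), pp. 213–219.

[10] E. Nikolova; Approximation algorithms for reliable stochastic combinatorial optimization; *Proceedings of APPROX'2010*, pp. 338–351.

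[11] E. Nikolova, J.A. Kelner, M. Brand and M. Mitzenmacher; Stochastic shortest paths via quasi-convex maximization; *Proceedings of ESA'2006*, pp. 552–563.

[12] Y. Xiao, K. Thulasiraman, X. Fang, D. Yang and G. Xue; Computing a most probable delay constrained path: NP-hardness and approximation schemes; *IEEE Transactions on Computers*; Vol. 61(2012), pp. 738–744.
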